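# ON THE CONVEX SETS ADMISSIBLE IN THE BRØNDSTED–ROCKAFELLAR LEMMA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E\ne\{0\}$ be a real Banach space with dual $E^*$, and let $f$ be a lower semi-continuous (l.s.c.) proper convex function on $E$. For $\epsilon\ge0$, one writes $x^*\in\partial_\epsilon f(x)$ if

(1.1) $\quad f(y)\ge f(x)-\epsilon+\langle y-x,x^*\rangle$ for all $y\in E$.

The graph of $\partial f=\partial_0f$ is a subset $G(f)$ of $Z=E\times E^*$. The lemma of Brøndsted and Rockafellar [4, §3] bounds the correction needed to move a pair satisfying (1.1) onto $G(f)$. After translating $f$ and subtracting a linear function, we may suppose the pair to be $(0,0)$. The lemma then says that, for every $\lambda>0$, $G(f)$ meets the box

(1.2) $\quad\{(x,x^*)\mid \|x\|\le\lambda,\ \|x^*\|\le\epsilon/\lambda\}$.

The constants in (1.2) are sharp already on the line. We ask how far the *shape* can be changed. Which nonempty convex sets $K\subseteq Z$ have the following property?

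$(\mathrm L_\epsilon)\quad \operatorname{dist}(K,G(f))=0$ for every l.s.c. proper convex $f$ with $0\in\partial_\epsilon f(0)$.

If $0\in\partial_\epsilon f(0)$ and $x^*\in\partial f(x)$, then $\langle x,x^*\rangle\ge f(x)-f(0)\ge-\epsilon$. Hence $(\mathrm L_\epsilon)$ follows from

$(\mathrm M_\epsilon)\quad \operatorname{dist}(K,G(f))=0$ for every l.s.c. proper convex $f$ with $\langle x,x^*\rangle\ge-\epsilon$ on $G(f)$.

The hypothesis in $(\mathrm M_\epsilon)$ makes sense for any monotone operator. Under it, the box estimate holds for maximal monotone operators on reflexive spaces [5]. With an arbitrarily small loss, it holds for operators of type (D) on any Banach space, by work of Simons [15] and of Marques Alves and Svaiter [13]; see [17] for a recent sharp distance estimate. Simons also showed that the two components of the correction can be taken almost negatively aligned [15], and he obtained related criteria involving a weakly or weak* compact convex set in one factor [16, §6]. These results concern sets of special forms. We know of no earlier criterion for an arbitrary convex $K$.

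We shall give one in terms of the support function of $K$:

$(\mathrm S_\epsilon)\quad \displaystyle\sup_{(x,x^*)\in K}[\langle x,v\rangle+\langle x^*,u\rangle]\ge2\sqrt{-\epsilon\langle v,u\rangle}$ whenever $v\in E^*$, $u\in E^{**}$, $\langle v,u\rangle\le0$.

For every Banach space and every nonempty convex $K$, bounded or not, it will be proved that

(1.3) $\quad(\mathrm L_{2\epsilon})\Longrightarrow(\mathrm S_\epsilon)\Longleftrightarrow(\mathrm M_\epsilon)\Longrightarrow(\mathrm L_\epsilon)$.

The constants at both ends are best possible. When $0\in K$, only squares of affine functions are needed for the first implication. Thus a convex estimate which holds for these squares with tolerance $2\epsilon$ holds for all l.s.c. proper convex functions with tolerance $\epsilon$. The case $\epsilon=0$ is a separation theorem: a convex set at positive distance from $G(f)$ can be strictly separated from any given point of $G(f)$ by a functional $(v,u)$ with $\langle v,u\rangle\le0$.

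For subsets of the box (1.2), with $\epsilon>0$, the factor 2 disappears. The box has a *least* closed convex subset satisfying $(\mathrm L_\epsilon)$, and this subset is the whole box exactly when $E^*$ has the Daugavet property. In $L^1[0,1]$, for example, no proper closed convex subset of the box will serve.

Examples will show that the criterion has no counterpart for nonconvex smooth functions, even in the plane, and that it fails for every maximal monotone operator which is not of type (D). For general $K$, (1.3) determines the supremum of the $\epsilon$ satisfying $(\mathrm L_\epsilon)$ only within a factor 2. We do not know a formula for its exact value.

**2. Graphs of type (D).** Give $Z$ the norm $\max\{\|x\|,\|x^*\|\}$, so that $Z^*=E^*\times E^{**}$ has the norm $\|v\|+\|u\|$. Denote the closed unit balls by $B$ and $B^*$. For $z=(x,x^*)\in Z$ and $w=(v,u)\in Z^*$, put

$$\langle z,w\rangle=\langle x,v\rangle+\langle x^*,u\rangle,\qquad q(z)=\langle x,x^*\rangle,\qquad q(w)=\langle v,u\rangle,$$

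and let $\hat z=(x^*,x)\in Z^*$. Write $\sigma_K(w)=\sup_{z\in K}\langle z,w\rangle$. For $w,e\in Z^*$ we have

(2.1) $\quad q(w+\hat z)=q(w)+\langle z,w\rangle+q(z),\qquad |q(w+e)-q(w)|\le\|w\|\|e\|+\|e\|^2.$

We say that $G\subseteq Z$ is *of type* (D) if $G=\{z\mid F(z)=q(z)\}$ for some l.s.c. proper convex function $F$ on $Z$ such that

(2.2) $\quad F\ge q$ on $Z,\qquad F^*\ge q$ on $Z^*$,

where $F^*$ is the conjugate of $F$. (This agrees with the usual definitions; see [16]. The agreement will not be needed.) Every $G(f)$ is of type (D), as one sees by taking $F(x,x^*)=f(x)+f^*(x^*)$. Every translate $G-m$ of a set of type (D) is of type (D), by means of the function $F(z+m)-\langle z,\hat m\rangle-q(m)$.

We use the following facts from [9] and [13, Theorem 4.2]. A set $G$ of type (D) is maximal monotone, and $F$ may be taken to be its Fitzpatrick function

(2.3) $\quad F(z)=\sup\{\langle z,\hat y\rangle-q(y)\mid y\in G\}$.

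With this choice, which we make from now on, the *gap*

$$g(z)=F(z)-q(z)=-\inf\{q(z-y)\mid y\in G\}$$

is nonnegative, vanishes exactly on $G$, and satisfies

(2.4) $\quad\operatorname{dist}(z,G)\le\sqrt{g(z)}$.

Since $F$ is convex and $q$ is quadratic,

(2.5) $\quad g((1-t)z+tz')\le(1-t)g(z)+tg(z')+t(1-t)q(z-z')$

for $z,z'\in\operatorname{dom}F$ and $0\le t\le1$. The left side is nonnegative. Dividing by $t(1-t)$ and optimizing over $0<t<1$, we get

(2.6) $\quad q(z-z')\ge-\big(\sqrt{g(z)}+\sqrt{g(z')}\big)^2$.

Two kinds of convex functions will be called *elementary*. The first is

(2.7) $\quad f(y)=\tfrac12(\langle y,v\rangle-s)^2,\qquad 0\ne v\in E^*,\ s\in\mathbb R$.

Here $G(f)=\{(y,(\langle y,v\rangle-s)v)\mid y\in E\}$, and therefore

(2.8) $\quad f(0)-\inf f=s^2/2,\qquad\inf_{G(f)}q=-s^2/4$.

If $w=(v,u)$ and $q(w)=-1$, then $w$ has the constant value $s$ on $G(f)$.

The second kind is the indicator function of $\ker v$, where $v\in E^*$ may be zero. In this case $G(f)=\ker v\times\mathbb Rv$. Both $q$ and every $w=(v,u)$ with $q(w)=0$ vanish on $G(f)$.

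**3. Existence of points with small gap.** We shall apply Ekeland's principle [8] in the following form. Let $\Phi$ be l.s.c., proper and bounded below on $Z$, and let $\gamma>0$. Then there exist $z\in\operatorname{dom}\Phi$ and $\eta>0$ such that

(3.1) $\quad\eta(1+\|z\|)\le\gamma,\qquad\Phi(z')+\eta\|z'-z\|\ge\Phi(z)$ for all $z'$.

Indeed, choose $z_1$ with $\Phi(z_1)\le\inf\Phi+\gamma/2$, and set $\eta=\gamma/(2+2\|z_1\|)$. The principle gives a point $z$ satisfying the second inequality and $\eta\|z-z_1\|\le\gamma/2$.

The point of the next lemma is that an inequality is assumed for $h^*$ only, whereas (2.2) involves both a function and its conjugate. In reflexive spaces, such one-sided hypotheses can be approached through the minimal convex functions of [14]. Our proof instead adapts an idea from linear complementarity theory [7], [12], where a sign condition forces the stationary points of a gap function to be zeros of it.

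LEMMA. *Let $G$ be of type* (D), *with gap $g$. Let $h$ be a Lipschitz convex function on $Z$ such that $h^*\ge-q$ on $Z^*$. Then, for every $\delta>0$, there exists $z\in Z$ with $g(z)\le\delta$ and $h(z)+q(z)\le\delta$.*

PROOF. Apply (3.1) to the nonnegative function

$$\Phi=g+\max\{h+q,0\}=F+\max\{h,-q\}.$$

It is enough to show that $\Phi(z)$ is small when $\gamma$ is small.

Let $\ell(z')=-q(z)-\langle z'-z,\hat z\rangle$. Since $-q(z')\le\ell(z')+\|z'-z\|^2$, the convex function

$$\Psi(z')=F(z')+\max\{h(z'),\ell(z')\}+\eta\|z'-z\|$$

satisfies $\Psi(z')\ge\Psi(z)-\|z'-z\|^2$ for all $z'$. By convexity, $z$ minimizes $\Psi$.

All the functions making up $\Psi$, except $F$, are continuous. The usual rules for subgradients of sums and maxima therefore give $a\in\partial F(z)$, $b\in\partial h(z)$, $\theta\in[0,1]$ and $e\in\eta B^*$ with $a+\theta b-(1-\theta)\hat z=e$. That is,

(3.2) $\quad a-\hat z=e-\theta(b+\hat z)$.

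Put $k=h(z)+q(z)=h(z)-\ell(z)$. In the rule for maxima, $\theta=1$ if $k>0$ and $\theta=0$ if $k<0$. Hence $\Phi(z)=g(z)+\theta^2k$.

By (2.1), (2.2) and the hypothesis on $h^*$,

$$q(a-\hat z)\le F^*(a)-\langle z,a\rangle+q(z)=-g(z),$$

$$q(b+\hat z)\ge-h^*(b)+\langle z,b\rangle+q(z)=k.$$

If $L$ is a Lipschitz constant for $h$, it follows from (3.2), (2.1) and (3.1) that

$$\Phi(z)\le q(\theta(b+\hat z))-q(\theta(b+\hat z)-e)\le\eta(L+2\|z\|)+\eta^2\le(L+2)\gamma+\gamma^2.$$

This is at most $\delta$ for small $\gamma$.

**4. Main theorem.** The implications (1.3) are contained in the following result.

THEOREM 1. *Let $K$ be a nonempty convex subset of $Z$, and let $\epsilon\ge0$. The following are equivalent:*

(a) *$K$ satisfies $(\mathrm S_\epsilon)$;*

(b) *$\operatorname{dist}(K,G)=0$ for every $G$ of type* (D) *on which $q\ge-\epsilon$;*

(c) *$K$ satisfies $(\mathrm M_\epsilon)$;*

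(d) *$\operatorname{dist}(K,G(f))=0$ for every elementary $f$ with $0\in\partial_{2\epsilon}f(0)$.*

PROOF. By §2, (b) implies (c) and (c) implies (d). Assume (d), and let $w=(v,u)$. If $q(w)=-1$, the function (2.7) with $s=2\sqrt\epsilon$ shows that $\sigma_K(w)\ge2\sqrt\epsilon$. If $q(w)=0$, the indicator of $\ker v$ shows that $\sigma_K(w)\ge0$. (This is automatic when $0\in K$.) Thus (a) follows by homogeneity.

Now assume (a), and let $G$ be as in (b), so that $g(0)\le\epsilon$. Fix $r>0$ and let $U=K+r\operatorname{int}B$. Then $\sigma_U(w)=\sigma_K(w)+r\|w\|$. It suffices to prove that $\operatorname{dist}(K,G)\le r$. There are three cases.

*Case 1: $\epsilon>0$ and $0\in K$.* Let $p$ be the gauge of $U$. Then $2\epsilon p$ is the support function of the weak* compact convex set

$$W_0=\{w\mid\sigma_K(w)+r\|w\|\le2\epsilon\}.$$

Suppose $w\in W_0$ and $q(w)=-\kappa^2$, where $\kappa>0$. We have $\|w\|\ge2\kappa$, and $\sigma_K(w)\ge2\kappa\sqrt\epsilon$ by (a). Hence $\kappa\le\epsilon/(\sqrt\epsilon+r)$. This shows that $\inf_{W_0}q>-\epsilon$. By (2.1), there exists $\alpha>0$ such that $q\ge-\epsilon$ on $W=W_0+\alpha B^*$.

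The conjugate of

$$h(z)=2\epsilon p(z)+\alpha\|z\|-\epsilon$$

equals $\epsilon$ on $W$ and $+\infty$ elsewhere, so the Lemma applies. It gives points $z_n$ with $g(z_n)\to0$ and $\limsup[h(z_n)+q(z_n)]\le0$. By (2.6) with $z'=0$, $\liminf q(z_n)\ge-\epsilon$. Consequently

$$\limsup\,[2\epsilon p(z_n)+\alpha\|z_n\|]\le2\epsilon.$$

Thus $(z_n)$ is bounded and $\limsup p(z_n)\le1$, so that $\operatorname{dist}(z_n,U)\to0$. Also $\operatorname{dist}(z_n,G)\to0$ by (2.4). This settles Case 1.

*Case 2: $\epsilon=0$.* Now $0\in G$, and hence $F\ge0$ by (2.3). Condition (a) gives

(4.1) $\quad q(w)>0$ whenever $w\ne0$ and $\sigma_U(w)\le0$.

We first show that $U$ meets $\operatorname{dom}F$. Otherwise some $w\ne0$ would satisfy $\sigma_U(w)\le\langle z,w\rangle$ for all $z\in\operatorname{dom}F$. Taking $z=0$, we would get $q(w)>0$ from (4.1). But for every $t>0$ we would also have

$$t^2q(w)\le F^*(-tw)\le-t\sigma_U(w),$$

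which is impossible.

Fix $\delta>0$. We claim:

(4.2) *If $t>0$ and $m\in tU\cap\operatorname{dom}F$, then there exist $t'>t$ and $y\in t'U$ with $g(y)\le\delta$ and $q(y-m)\le\delta$.*

To see this, let $C$ be the convex cone $\bigcup_{s>0}sU$, and let $h=N\operatorname{dist}(\cdot,C)$, where $N>0$. The function $h^*$ vanishes on $\{w\mid\|w\|\le N,\ \sigma_U(w)\le0\}$ and is $+\infty$ elsewhere. Hence $h^*\ge-q$ by (4.1). The Lemma, applied to $G-m$, gives $y$ with

$$g(y)\le\delta,\qquad N\operatorname{dist}(y-m,C)+q(y-m)\le\delta.$$

By (2.6), $N\operatorname{dist}(y-m,C)\le\delta+(\sqrt{g(m)}+\sqrt\delta)^2$. Since $tU$ is a neighborhood of $m$, we have $y\in tU+C$ if $N$ is large. As $tU+sU=(t+s)U$, this proves (4.2).

Call $(z,z')$ a *bracket* if $g(z)\le\delta$, $g(z')\le\delta$, $z\in sU$ and $z'\in s'U$, where $0\le s\le1<s'$. A bracket with $z=0$ exists, by (4.2) with $t=1$.

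Given a bracket, apply (4.2) to its midpoint $m$, which lies in $\frac12(s+s')U\cap\operatorname{dom}F$. The resulting point $y$ satisfies

$$q(y-z)+q(y-z')=2q(y-m)+\tfrac12q(z-z')\le2\delta+\tfrac12q(z-z').$$

Each term on the left is at least $-4\delta$ by (2.6), so each is at most $6\delta+\frac12q(z-z')$. Moreover, $(y,z')$ is a bracket if $t'\le1$, and $(z,y)$ is a bracket if $t'>1$. After finitely many repetitions we reach a bracket with $q(z-z')\le13\delta$.

For this bracket, choose $\tau\in[0,1]$ with $(1-\tau)s+\tau s'=1$. The point $(1-\tau)z+\tau z'$ belongs to $U$, and its gap is less than $5\delta$ by (2.5). Since $\delta$ was arbitrary, (2.4) yields $\operatorname{dist}(U,G)=0$.

*Case 3: $\epsilon>0$ and $K$ arbitrary.* The convex hull $K'$ of $K\cup\{0\}$ satisfies $(\mathrm S_\epsilon)$. By Case 1, there exists $z_0\in G$ with $\operatorname{dist}(z_0,K')<r$. If $q(w)\le0$, then $\sigma_K(w)\ge0$, so $\sigma_{K'}(w)=\sigma_K(w)$ and

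$$\langle z_0,w\rangle\le\sigma_K(w)+r\|w\|=\sigma_U(w).$$

Thus $U-z_0$ satisfies $(\mathrm S_0)$. Also $q\ge0$ on $G-z_0$, by monotonicity. Case 2, applied to these two sets, gives $\operatorname{dist}(U,G)=0$. The proof is complete.

Taking for $K$ the ball of a seminorm, we obtain upper and lower bounds for any linear measurement of the correction.

COROLLARY. *Let $T$ be a bounded linear map from $Z$ into a normed space $Y$, and define $\kappa\ge0$ by*

$$\kappa^2=\sup\{-q(T^*y^*)\mid y^*\in Y^*,\ \|y^*\|\le1\}.$$

*Then*

(4.3) $\quad\displaystyle\kappa\sqrt{2\epsilon}\le\sup_f\ \inf_{z\in G(f)}\|Tz\|\le2\kappa\sqrt\epsilon,$

*where $f$ runs over the l.s.c. proper convex functions with $0\in\partial_\epsilon f(0)$.*

*In particular, $T(G(f))$ is dense in $T(\operatorname{dom}f\times\operatorname{dom}f^*)$ for every l.s.c. proper convex $f$ if and only if $q\ge0$ on the range of $T^*$.*

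PROOF. Let $r>2\kappa\sqrt\epsilon$ and $K=\{z\mid\|Tz\|\le r\}$. If $\sigma_K(w)<\infty$, the Hahn–Banach theorem gives $w=T^*y^*$ with $\|y^*\|\le\sigma_K(w)/r$. Then $-q(w)\le\kappa^2\sigma_K(w)^2/r^2$. Hence $K$ satisfies $(\mathrm S_\epsilon)$, and the upper bound follows.

For the lower bound, suppose $\|y^*\|\le1$ and $q(T^*y^*)=-\kappa_0^2$, where $\kappa_0>0$. Write $T^*y^*=\kappa_0(v,u)$, and take $f$ as in (2.7) with $s=\sqrt{2\epsilon}$. Then $\|Tz\|\ge\langle z,T^*y^*\rangle=\kappa_0\sqrt{2\epsilon}$ on $G(f)$.

Finally, $(x,x^*)\in\operatorname{dom}f\times\operatorname{dom}f^*$ if and only if $x^*\in\partial_\epsilon f(x)$ for some $\epsilon$. The last assertion therefore follows from (4.3) by translation.

REMARK. The identity map has $\kappa=\frac12$, which corresponds to (1.2) with $\lambda=\sqrt\epsilon$. The two coordinate projections have $\kappa=0$. They correspond to the density of the domain of $\partial f$ in $\operatorname{dom}f$, and of its range in $\operatorname{dom}f^*$, proved in [4, Theorem 2].

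**5. The least admissible subset of the box.** Let $\epsilon>0$. Replacing $f(y)$ by $f(\lambda y)/\epsilon$, we may take $\epsilon=\lambda=1$, so that the box (1.2) is $B$. Let $K_E$ be the closed convex hull of

$$\Pi=\{(x,-x^*)\mid\|x\|=\|x^*\|=\langle x,x^*\rangle=1\}.$$

A Banach space $X$ has the *Daugavet property* if $\|I+A\|=1+\|A\|$ for every bounded rank-one operator $A$ on $X$. By [11, §2], $E^*$ has this property if and only if:

(5.1) for all unit vectors $v\in E^*$, $u\in E^{**}$ and all $\delta>0$, there is a unit vector $y^*\in E^*$ with $\langle y^*,u\rangle>1-\delta$ and $\|y^*+v\|>2-\delta$.

That $K_E$ satisfies $(\mathrm L_1)$ can also be read from the negative alignment theorem of Simons [15]. The new assertions below are its minimality and the description of the case $K_E=B$.

THEOREM 2. *A nonempty closed convex set $K\subseteq B$ satisfies $(\mathrm L_1)$ if and only if it contains $K_E$.*

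*Moreover, $K_E=B$ if and only if $E^*$ has the Daugavet property.*

PROOF. Let $w=(v,u)$ satisfy $q(w)=-1$, and put $\mu=\|v\|$. By the Bishop–Phelps theorem [2], there exist $(x_n,-x_n^*)\in\Pi$ with $x_n^*\to v/\mu$. Then

$$\langle(x_n,-x_n^*),w\rangle\to\mu+1/\mu\ge2.$$

Also $0\in K_E$, since $\Pi=-\Pi$. Hence $K_E$ satisfies $(\mathrm S_1)$, and every convex set containing it satisfies $(\mathrm L_1)$.

Conversely, let $K\subseteq B$ satisfy $(\mathrm L_1)$. We show first that

(5.2) $\quad\sigma_K(w)\ge2\sqrt{-q(w)}$ whenever $q(w)<0$.

Suppose instead that $w=(v,u)$ has $q(w)=-1$ and $\sigma_K(w)<2$. With $\mu=\|v\|$, choose $0<\rho<\min\{\mu,1/\mu\}$ such that $2-2\rho>\sigma_K(w)$. For $\eta>0$, let

$$\psi(\xi)=\begin{cases}1/\mu+\eta&\text{if }\xi<\mu-\rho,\\ 1/\mu-\rho&\text{if }\mu-\rho\le\xi<\mu+\eta,\\ 0&\text{if }\xi\ge\mu+\eta,\end{cases}\qquad f(y)=\int_{\langle y,v\rangle}^\infty\psi(\xi)\,d\xi.$$

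The function $f$ is continuous, convex and nonnegative, and

$$f(0)=1-\rho^2+\eta(\mu+1/\mu-2\rho).$$

Fix $\eta$ so small that $f(0)\le1$. Then $0\in\partial_1f(0)$.

Every point of $G(f)$ has the form $z=(y,-\tau v)$, where $\tau$ lies between the one-sided limits of $\psi$ at $\xi=\langle y,v\rangle$. If $\xi<\mu-\rho$, then $\|z\|\ge1+\mu\eta$. If $\xi\ge\mu+\eta$, then $\|z\|\ge1+\eta/\mu$. In the remaining case,

$$\langle z,w\rangle=\xi+\tau\ge\mu+1/\mu-2\rho\ge2-2\rho>\sigma_K(w).$$

Thus $\operatorname{dist}(K,G(f))>0$, contrary to $(\mathrm L_1)$. This proves (5.2).

Now let $z\in\Pi$, and let $w\in Z^*$ be arbitrary. We have $q(z)=-1$ and $\sigma_K(-\hat z)\le\|\hat z\|=2$. For small $t>0$, (5.2) and (2.1) give

$$2+t\sigma_K(w)\ge\sigma_K(tw-\hat z)\ge2\sqrt{1+t\langle z,w\rangle-t^2q(w)}=2+t\langle z,w\rangle+o(t).$$

Hence $\langle z,w\rangle\le\sigma_K(w)$ for all $w$, and so $z\in K$. Therefore $K\supseteq K_E$.

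For the second assertion, compare the support functions of $K_E$ and $B$. They coincide if and only if, for all unit vectors $v\in E^*$, $u\in E^{**}$, there exist $(x_n,-x_n^*)\in\Pi$ with

(5.3) $\quad\langle x_n,v\rangle\to1,\qquad\langle x_n^*,u\rangle\to1$.

Condition (5.3) forces $\|x_n^*+v\|\to2$, so it implies (5.1). Conversely, (5.1) provides unit vectors $y_n\in E$ and $y_n^*\in E^*$ such that $\langle y_n^*,u\rangle$, $\langle y_n,v\rangle$ and $\langle y_n,y_n^*\rangle$ all tend to 1. Because the last of these tends to 1, Bollobás's theorem [3] gives $(x_n,-x_n^*)\in\Pi$ with $\|x_n-y_n\|\to0$ and $\|x_n^*-y_n^*\|\to0$. These points satisfy (5.3).

REMARK. In a Hilbert space, $K_E$ is the flat disc $\{(x,-x)\mid\|x\|\le1\}$. No reflexive space has the Daugavet property, whereas $L^\infty[0,1]$ has it (see [11]). Thus $K_E\ne B$ for every reflexive $E$, and $K_E=B$ for $E=L^1[0,1]$.

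**6. Counterexamples.** We begin with the constants in (1.3). Let $\varphi$ be l.s.c. proper convex on $\mathbb R$, and let $c,s>0$. We need the following observation.

(6.1) If $0\in\partial_\epsilon\varphi(0)$ and $\epsilon\le s^2/(2c)$, then $\xi-c\xi^*\le s$ for some $(\xi,\xi^*)\in G(\varphi)$.

Otherwise $\xi^*<(\xi-s)/c$ throughout $G(\varphi)$. If $\operatorname{dom}\varphi$ were bounded above, $\varphi$ would have arbitrarily large subgradients, which this inequality excludes. So $\operatorname{dom}\varphi$ contains $[0,\infty[$. Integration then gives $\varphi(0)-\varphi(s)>s^2/(2c)$, a contradiction.

*Neither constant in* (1.3) *can be improved. Nor can the factor 2 in Theorem* 1(d) *be lowered by testing all l.s.c. proper convex functions of one linear form.*

For $E=\mathbb R$, the half-plane $\{(x,x^*)\mid x-x^*\le2\}$ satisfies $(\mathrm L_2)$ by (6.1). The functional $w=(1,-1)$ shows that it fails $(\mathrm S_\epsilon)$ for every $\epsilon>1$.

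For $E=\mathbb R^2$, let

$$K=\{(x,x^*)\mid x_1\le1,\ x_2-x_1^*\le1\}.$$

Given $t>1$, define $f(x)=t\max\{t-x_1,0\}$ if $x_2=0$, and $f(x)=+\infty$ otherwise. Then $f(0)-\inf f=t^2$, and every point of $G(f)$ satisfies $x_1\ge t$ or $x_2-x_1^*=t$. Hence $K$ fails $(\mathrm L_\epsilon)$ for every $\epsilon>1$.

On the other hand, $K$ meets $G(f)$ whenever $f(y)=\varphi(\langle y,v\rangle)$ and $0\in\partial_2f(0)$. To prove this, write $v=(\alpha,\beta)$; we may suppose $v\ne0$. The graph $G(f)$ contains $(y,\xi^*v)$ whenever $(\xi,\xi^*)\in G(\varphi)$ and $\langle y,v\rangle=\xi$. If $\alpha\beta<0$, we reach $K$ by moving $y$ along $\ker v$. Otherwise we may suppose $\alpha,\beta\ge0$, and a suitable $y$ exists as soon as

$$\xi-\alpha\beta\xi^*\le\alpha+\beta.$$

If $\alpha\beta>0$, such a pair $(\xi,\xi^*)$ exists by (6.1), because $(\alpha+\beta)^2/(2\alpha\beta)\ge2$. If $\alpha\beta=0$, it exists because $\varphi$ has subgradients at points arbitrarily near 0. In particular, $K$ satisfies $(\mathrm S_1)$ by Theorem 1.

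Next we turn to the convexity of $f$. By Ekeland's principle, the box estimate holds for the gradient of any differentiable function bounded below. The general criterion does not extend in this way, even with a loss in the constant:

*For every $s>0$, there exist a compact symmetric convex body $K\subseteq\mathbb R^2\times\mathbb R^2$ satisfying $(\mathrm S_1)$, and a positive real-analytic function $f$ on $\mathbb R^2$ with $f(0)=s^2$, such that the graph of $\nabla f$ has positive distance from $K$.*

Use the Euclidean norm, put $Jx=(-x_2,x_1)$, fix $\lambda>3/s$, and let

$$K=\{(x,x^*)\mid |x|\le\lambda,\ |x^*-Jx|\le1/\lambda\}.$$

Since $\langle Ju,u\rangle=0$,

$$\sigma_K(v,u)=\lambda|v-Ju|+|u|/\lambda\ge2\sqrt{|\langle v,u\rangle|},$$

so $K$ satisfies $(\mathrm S_1)$. Now let $f_0(x)=\exp(x_1-x_2^2/2)$. Writing $t=f_0(x)$ and $e=\nabla f_0(x)-Jx=(t+x_2,\,-tx_2-x_1)$, we find

$$e_2+\tfrac12e_1^2=\tfrac12t^2-\log t\ge\tfrac12.$$

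Hence $|e|>1/3$. The function $f(x)=s^2f_0(x/s)$ therefore satisfies $|\nabla f(x)-Jx|>s/3>1/\lambda$ everywhere, as required.

*In $(\mathrm S_\epsilon)$ it is not enough to test vectors $u\in E$.*

Let $E=\ell^1$, and let $K$ be the graph of the skew operator

$$(Ax)_n=\sum_{k<n}x_k-\sum_{k>n}x_k,$$

which is, up to sign, that of Gossez [10]. We have $\sigma_K(v,u)=0$ if $v=-A^*u$, and $\sigma_K(v,u)=+\infty$ otherwise. Since $\langle A^*u,u\rangle=0$ for $u\in\ell^1$, the inequality in $(\mathrm S_\epsilon)$ holds for all $u\in\ell^1$ and all $\epsilon$. But let $u$ be a Banach limit and $v=(-1,-1,\dots)$. Then $(v,u)$ vanishes on $K$ and $\langle v,u\rangle=-1$. By (1.3), $K$ fails $(\mathrm L_\epsilon)$ for every $\epsilon>0$.

Finally, the class of maximal monotone sets in Theorem 1(b) admits no larger translation-invariant replacement. Related sign conditions are known for the adjoints of linear operators [1] and for coderivatives in Hilbert space [6].

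*If $G$ is maximal monotone but not of type* (D), *then there exist $z\in G$ and a nonempty bounded convex set $K$ satisfying $(\mathrm S_0)$ with $\operatorname{dist}(K,G-z)>0$.*

By [9], the function (2.3) majorizes $q$ and agrees with it exactly on $G$. Hence $\rho=q(w_0)-F^*(w_0)>0$ for some $w_0\in Z^*$, and so $q(\hat y-w_0)\ge\rho$ for all $y\in G$. Let $\Phi(y)=q(\hat y-w_0)$ on the closed set $G$, and $\Phi=+\infty$ elsewhere. Take $z\in G$ and $\eta$ as in (3.1), and put $a=\hat z-w_0$. For $d\in G-z$ we get $\langle d,a\rangle+q(d)+\eta\|d\|\ge0$. Thus

(6.2) $\quad\langle d,a\rangle+2\eta\|d\|\ge0$ if $d\in G-z$ and $\|d\|\le\eta$.

We have $q(a)\ge\rho$, $\eta\le\gamma$ and $\eta\|a\|\le\gamma(2+\|w_0\|)$. If $\gamma$ is small, (2.1) shows that $q>0$ on $D=a+3\eta B^*$. In particular $0\notin D$, so the cone

$$\Gamma=\{d\mid\langle d,a\rangle+3\eta\|d\|\le0\}$$

is nonzero. It is generated by the convex set $K=\{d\in\Gamma\mid\langle d,a\rangle=-\eta^2\}$.

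Since $D$ is weak* compact and convex and omits 0, the cone it generates is weak* closed, and is therefore the polar of $\Gamma$. If $\sigma_K(w)<0$, then $w$ is a nonzero element of this polar, so $q(w)>0$. Thus $K$ satisfies $(\mathrm S_0)$. On $K$, however, $\|d\|\le\eta/3$ and $\langle d,a\rangle+2\eta\|d\|\le-\eta^2/3$. Together with (6.2), this gives $\operatorname{dist}(K,G-z)>0$.
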